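# The Limits of Utility Design for Distributed Resource Allocation: How Much of the Efficiency Loss Is Avoidable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a given welfare function and $n$ agents, a linear program of Paccagnan, Chandan and Marden returns the local utilities with the best price of anarchy. We determine by what factor other methods can reduce the resulting worst-case loss, that is, one minus the price of anarchy. For concave welfare, no protocol with subexponential communication reduces it by more than a factor of four. For a fixed sublinear concave welfare function and any number of agents, no polynomial-time algorithm reduces it by more than a factor of two, unless P = NP. Both bounds are certified by one explicit mechanism. Both constants are sharp in the limit of small losses, the second already for vehicle-target assignment. For arbitrary welfare, the largest factor gained with subexponential communication is $\Theta(\log\log n)$. In particular, we construct non-monotone welfare functions for which the optimal price of anarchy tends to zero, while such protocols guarantee a fraction of the optimum that tends to one.

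## I. Introduction

Teams of vehicles, sensors or caches often have to divide a set of tasks without a central planner. In *game design*, each agent is handed a utility function and left to optimize it. The design is then judged by its price of anarchy, the fraction of the optimal welfare that every equilibrium is sure to attain. Paccagnan, Chandan and Marden [1] solved this design problem for a broad class of resource allocation problems, by reducing it to a linear program.

That program finds the best utilities among those that add up load-dependent rewards. It does not say what is given up by using such utilities in the first place. Part of the efficiency loss is *unavoidable*, because the allocation problem is hard. The rest is caused by the method. This paper determines how large the total loss can be relative to its unavoidable part.

**Related Works.** For coverage problems nothing is given up, since Gairing's mechanism [3] matches Feige's threshold $1-1/e$ [6]. Chandan, Paccagnan and Marden [4] obtained a similar match for the welfare functions $\min\{j,k\}$. They also proved the guarantee $1-c/e$ for non-decreasing concave welfare of curvature $c$. The exact price of anarchy of marginal contribution utilities is given in [2].

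The closest work is by Barman, Fawzi and Fermé [5]. They identified the best polynomial-time ratio for each sublinear concave function, and observed numerically that it exceeds the optimal price of anarchy for vehicle-target assignment. To our knowledge, no general bound on the ratio of the two losses was known. The results above do not provide one. The curvature bound can equal $1-1/e$, and marginal contribution can have price of anarchy $1/2$, when the unavoidable loss is arbitrarily small.

Our benchmark is the correlation gap [7], whose link with [5] is explained in [8]. Optimizing an auxiliary objective in place of the true one is the idea of non-oblivious local search [9]. Our main estimate is a discrete, relative-error analogue of the strong converse inequalities for Bernstein polynomials [10], [11], but its proof does not use them.

**Contributions.**

1. For every concave welfare function, one explicit mechanism loses at most four times what the correlation gap loses. If the function is concave on all the non-negative integers, the mechanism loses at most twice what the ratio of [5] loses (Theorem 1).
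2. For smooth concave welfare and $n\to\infty$, we solve the program of [1] to first order (Theorem 2). This shows that neither constant can be lowered (Corollary 1).
3. For arbitrary welfare functions, the worst ratio between the loss of the optimal design and that of the correlation gap is $\Theta(\log\log n)$ (Theorem 3).

**Organization.** Section II presents the model and the benchmarks. Section III bounds the possible improvement for concave welfare, and Section IV shows that the bounds are sharp. Section V treats general welfare. The proofs are in the Appendix.

**Notation.** For integers $p\le q$ we write $[p,q]=\{p,\dots,q\}$ and $[q]=[1,q]$. We set $x_+=\max\{x,0\}$ and
$$Dh(j)=2h(j)-h(j-1)-h(j+1),$$
so that a sequence $h$ is concave when $Dh\ge0$. The number of ones in a binary vector $\xi$ is $|\xi|$. Throughout, $n\ge2$.

## II. Model and performance metrics

### A. Problem formulation

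There are at most $n$ agents and a set $\mathcal R$ of $m$ resources with values $v_r\ge0$. Agent $i$ picks an action $\mathbf a_i$ from a non-empty set $\mathcal A_i\subseteq2^{\mathcal R}$. If $|\mathbf a|_r$ agents use resource $r$, the welfare is
$$W(\mathbf a)=\sum_{r\in\mathcal R}v_r\,w(|\mathbf a|_r).$$
The *welfare basis* $w:[0,n]\to\mathbb R$ satisfies $w(0)=0$ and $w(j)>0$ for $j\ge1$. We write OPT for the maximum welfare.

**Example 1** (Vehicle-target assignment). If each vehicle sent to a target succeeds independently with probability $p$, then $w(j)=1-(1-p)^j$.

### B. Utility design

A *mechanism* $f:[n]\to\mathbb R$ gives agent $i$ the utility $\sum_{r\in\mathbf a_i}v_rf(|\mathbf a|_r)$. An example is the marginal contribution $f^{\rm mc}(j)=w(j)-w(j-1)$. The price of anarchy ${\rm PoA}(f,w,n)$ is the infimum of $W(\mathbf a)/{\rm OPT}$ over all instances with ${\rm OPT}>0$ and all their pure Nash equilibria $\mathbf a$. It is unchanged by positive scaling of $f$. Its maximum over $f$ is denoted ${\rm PoA}^\star(w,n)$.

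Set $f(0)=f(n+1)=0$ and consider the constraints
$$\mu w(j)\ge w(j-a+b)+af(j)-bf(j+1)\qquad\forall j\in[0,n],\ a\in[0,j],\ b\in[0,n-j].\tag{1}$$
We use two facts from [1, Theorems 3 and 4].

- If $(f,\mu)$ satisfies (1), then ${\rm PoA}(f,w,n)\ge1/\mu$.
- The least $\mu$ for which some $f$ satisfies (1) is $1/{\rm PoA}^\star(w,n)$.

In the notation of [1], $j=a+x$. Only a subset of the constraints is kept there, and it is shown to imply the others.

### C. The benchmarks

For a random vector $\xi\in\{0,1\}^n$, let $\xi'$ have the same marginals and independent coordinates. The *correlation gap* of $w$ is
$$\alpha(w,n)=\inf_{\xi}\frac{\mathbb E\,w(|\xi'|)}{\mathbb E\,w(|\xi|)},\tag{2}$$
where $\xi$ is not almost surely zero.

This quantity describes what distributed algorithms can achieve. In a *protocol*, the values $v_r$ are public and only agent $i$ knows $\mathcal A_i$. The agents broadcast bits and finally announce an allocation.

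**Proposition 1 (The benchmark).** *Fix $w$, $n$ and $\varepsilon>0$. The implied constants below depend on all three.*

*i) ${\rm PoA}^\star(w,n)\le\alpha(w,n)$.*

*ii) If $w$ is concave, then*
$$\alpha(w,n)=\min_{k\in[n]}\frac{\mathbb E\,w({\rm Bin}(n,k/n))}{w(k)}.\tag{3}$$
*In this case, for explicitly listed action sets, expected welfare $\alpha(w,n)\,{\rm OPT}$ is attainable in polynomial time.*

*iii) For any $w$, a deterministic protocol with $O(m)$ bits guarantees $(\alpha(w,n)-\varepsilon)\,{\rm OPT}$.*

*iv) Every protocol that guarantees $(\alpha(w,n)+\varepsilon)\,{\rm OPT}$ in expectation uses $2^{\Omega(m)}$ bits in the worst case.*

The proposition serves to interpret our results, and its proof adapts known techniques [5], [12], [13]. The constant in iii) is very large.

The second benchmark concerns running time when the number of agents is part of the input. For a welfare basis that is defined and concave on all the non-negative integers, let
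$$\alpha(w)=\inf_{k\ge1}\frac{\mathbb E\,w({\rm Poi}(k))}{w(k)}.$$
By [5, Theorems 1 and 6], the ratio $\alpha(w)$ is attainable in polynomial time. If $w(j)=o(j)$, then attaining $\alpha(w)+\varepsilon$ is NP-hard for every $\varepsilon>0$.

## III. Bounding the improvement for concave welfare

### A. The smoothed marginal contribution

Let $\phi:[0,n]\to\mathbb R$ solve $\phi(0)=0$, $\phi(n)=w(n)$ and
$$\phi(j)+\min\{j,n-j\}\,D\phi(j)=w(j),\qquad j\in[n-1].\tag{4}$$
This system is tridiagonal and strictly diagonally dominant. It therefore has a unique solution, which can be found with $O(n)$ arithmetic operations. The *smoothed marginal contribution* is
$$f^{\rm sm}(j)=\phi(j)-\phi(j-1).$$

**Theorem 1 (Factors of four and two).** *Let $w$ be a concave welfare basis.*

*i) It holds that*
$${\rm PoA}(f^{\rm sm},w,n)\ge\frac{\alpha(w,n)}{4-3\alpha(w,n)}.$$
*In particular, $1-{\rm PoA}^\star(w,n)\le4\,(1-\alpha(w,n))$.*

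*ii) If $w$ is a concave welfare basis on all the non-negative integers, then for every $n$*
$${\rm PoA}(f^{\rm sm},w,n)\ge\frac{\alpha(w)}{2-\alpha(w)}.$$
*In particular, $1-{\rm PoA}^\star(w,n)\le2\,(1-\alpha(w))$.*

By Proposition 1, removing more than three quarters of the loss of the optimal design requires exponential communication. For sublinear $w$ and an unrestricted number of agents, removing more than half of it is NP-hard.

The theorem also gives guarantees that hold for all $n$ at once. For $w(j)=1-0.9^{\min\{j,5\}}$ one has $\alpha(w)\approx0.847$ [5, Table 1], so $f^{\rm sm}$ guarantees $0.734$. For $n\ge10$, the curvature bound of [4] gives $0.632$, and marginal contribution gives $0.555$.

### B. Outline of proof

***Step 1:*** A maximum principle shows that $\phi$ is concave and that $u=w-\phi$ is non-negative.

***Step 2:*** The weight $\min\{j,n-j\}$ is the largest number of agents that can leave a resource of load $j$ while as many others join it. Hence (4) absorbs the worst term in (1), and the loss is at most $\beta=\max u/w$.

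***Step 3:*** We bound $u(k)$ by the binomial error $w(k)-\mathbb Ew({\rm Bin}(n,k/n))$ plus a weighted sum of the values of $u$. The weights turn out to be non-negative, and the same weighted sum of $w$ is at most $\frac34w(k)$. Thus $\beta\le1-\alpha(w,n)+\frac34\beta$. In the Poisson limit, $\frac34$ becomes $\frac12$.

## IV. Sharpness of the constants

We next determine both losses, to first order, when the welfare is a smooth function of the fraction of agents on a resource.

**Theorem 2 (Large populations).** *Let $g$ be concave and twice continuously differentiable on the closed unit interval, with $g(0)=0$ and $g(1)>0$. Let $w_n(j)=g(j/n)$.*

*i) Both $n(1-{\rm PoA}^\star(w_n,n))$ and $n(1-{\rm PoA}(f^{\rm mc},w_n,n))$ converge to*
$$A(g)=\sup_{0<x<1}\ \min\{x,1-x\}\,\frac{|g''(x)|}{g(x)}.$$

*ii) The sequence $n(1-\alpha(w_n,n))$ converges to*
$$B(g)=\sup_{0<x<1}\ \frac{x(1-x)}2\,\frac{|g''(x)|}{g(x)}.$$

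In this regime, optimizing the utilities gains nothing over marginal contribution to first order. On the other hand, $2B(g)\le A(g)\le4B(g)$. So for *every* non-linear $g$ of this kind, the algorithm of Proposition 1 ii) asymptotically removes at least half of the loss.

**Corollary 1.** *Neither constant in Theorem 1 can be lowered.*

*i) For $w_n(j)=\sin\frac{\pi j}{2n}$,*
$$\lim_{n\to\infty}\frac{1-{\rm PoA}^\star(w_n,n)}{1-\alpha(w_n,n)}=4.$$

*ii) For the basis $w_n$ of Example 1 with $p=1-e^{-1/n}$,*
$$\lim_{n\to\infty}\frac{1-{\rm PoA}^\star(w_n,n)}{1-\alpha(w_n)}=2.$$

## V. General welfare functions

The program of [1] applies to every welfare basis. In this generality the possible improvement is unbounded, and we determine its order.

**Theorem 3 (A factor of $\log\log n$).**

*i) Every welfare basis satisfies*
$$1-{\rm PoA}^\star(w,n)\le4\big(\lceil\log_2\log_2n\rceil+3\big)\,\big(1-\alpha(w,n)\big).$$

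*ii) Let $n\ge16$, $T=\lfloor\log_2\log_2(n/4)\rfloor$ and $0<\theta<1$. There is a welfare basis with*
$$1-{\rm PoA}^\star(w,n)\ge\theta\Big(1-\frac1{4T}\Big),\qquad1-\alpha(w,n)\le\frac{20\,\theta}{(1-\theta)\,T}.$$
*This basis is increasing if $\theta\le1/n$.*

For $\theta\le1/2$ the ratio of the two losses is at least $3T/160$. Hence i) has the right order, even among increasing functions. The choice $\theta=1-T^{-1/2}$ gives non-monotone bases with
$${\rm PoA}^\star(w,n)\to0\qquad\text{and}\qquad\alpha(w,n)\to1.$$

The basis in ii) is a linear function with $T$ nested dents, each with a half-width that is the square of the previous one. An equilibrium can sit at the bottom of all the dents at once. Replacing $\xi$ by $\xi'$ costs only as much as a bounded number of them.

## VI. Conclusions

For concave welfare, the loss of optimal utility design is within a factor of four of the communication limit, and within a factor of two of the Poisson benchmark. Both constants are sharp. Without concavity, the worst factor relative to the communication limit is $\Theta(\log\log n)$. Our concave examples approach the two constants only as the losses vanish, and we have not determined the least price of anarchy compatible with a given value of $\alpha$.

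## Appendix

### Proof of Proposition 1

Write $\alpha=\alpha(w,n)$. We may assume that there are exactly $n$ agents, by adding agents whose only action is empty.

**Claim i).** Take $\xi'$ independent of $\xi$. Apply (1) with $j=|\xi'|$, $a=\#\{i:\xi'_i>\xi_i\}$ and $b=\#\{i:\xi'_i<\xi_i\}$. Then $j-a+b=|\xi|$, and
$$af(j)-bf(j+1)=\sum_i(\xi_i'-\xi_i)\,f\Big(1+\sum_{h\ne i}\xi'_h\Big)$$
has mean zero. Thus $\mu\,\mathbb Ew(|\xi'|)\ge\mathbb Ew(|\xi|)$ for every feasible $\mu$.

**Claim ii).** Let $\alpha'$ be the right side of (3). Taking $\xi$ uniform among the vectors with $k$ ones shows $\alpha\le\alpha'$.

Extend $w$ by linear interpolation. The map $y\mapsto\mathbb Ew({\rm Bin}(n,y/n))$ is concave, being the Bernstein polynomial of a concave sequence. It dominates $\alpha'w$ at the integers, and hence between them. For $y=\mathbb E|\xi|$, Hoeffding's comparison theorem [14] and Jensen's inequality give
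$$\mathbb Ew(|\xi'|)\ge\mathbb Ew({\rm Bin}(n,y/n))\ge\alpha'w(y)\ge\alpha'\,\mathbb Ew(|\xi|).$$
This proves (3). As in [5], one can maximize $\sum_rv_rw(\mathbb E|\mathbf a|_r)$ over mixed strategies by linear programming, and then sample the actions independently. By the first two inequalities, the expected welfare is at least $\alpha\,{\rm OPT}$.

**Claim iii).** Ignore resources of value zero. Identify actions with their indicator functions, and weight all norms and inner products by $v_r$. Let $V_i=\max_{\mathbf a_i}\|\mathbf a_i\|_1$, $V=\max_iV_i$ and $\bar w=\max w$. Then ${\rm OPT}\ge V\min_{j\in[n]}w(j)$.

The agents speak in the order $1,\dots,n$ for $T$ rounds, and each message is a list of the speaker's actions. The actions in the first $s$ messages generate a partition of $\mathcal R$. Let $\Pi_s$ denote weighted averaging over its cells. In message $s+1$, the speaker $i$ sends a maximal list of actions whose images under $\Pi_s$ are more than $\delta V_i$ apart in $\|\cdot\|_1$. If there are $c$ cells, a volume argument bounds the length of the list by $(1+2/\delta)^c$. The total number of listed actions is therefore bounded in terms of $n,\delta,T$. The output is the best allocation made of listed actions.

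Let $(x_1,\dots,x_n)$ be optimal. The quantity $\sum_i\|\Pi_sx_i\|_2^2$ is non-decreasing in $s$ and at most $nV$. So for some round, consisting of messages $s+1,\dots,s+n$,
$$\sum_i\|\Pi_{s+n}x_i-\Pi_sx_i\|_2^2\le nV/T.$$
Put $p_i=\Pi_sx_i$. By maximality, message $s+i$ contains an action $y_i$ with $\|\Pi_{s+i-1}(y_i-x_i)\|_1\le\delta V$. Let $F$ be the multilinear extension of $\xi\mapsto w(|\xi|)$. Applying (2) on each cell of $\Pi_s$ gives
$$\sum_rv_rF(p_1(r),\dots,p_n(r))\ge\alpha\,{\rm OPT}.$$

Now replace $p_i$ by $y_i$ for $i=1,\dots,n$ in turn. The $i$-th replacement changes the sum by $\langle G_i,y_i-p_i\rangle$, where $G_i$ is $\partial_iF$ evaluated at $y_1,\dots,y_{i-1},p_{i+1},\dots,p_n$. The function $G_i$ is constant on the cells of $\Pi=\Pi_{s+i-1}$, and $\langle1,\Pi x_i-p_i\rangle=0$. Hence the change equals
$$\langle G_i,\Pi(y_i-x_i)\rangle+\langle G_i-w(1),\Pi x_i-p_i\rangle.$$
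We have $|G_i|\le\bar w$ and $|G_i-w(1)|\le2\bar w\min\{1,\sum_{h<i}y_h+\sum_{h>i}p_h\}$. The latter gives $\|G_i-w(1)\|_2^2\le4\bar w^2nV$. By Cauchy–Schwarz,
$$W(y)\ge\alpha\,{\rm OPT}-n\bar wV\big(\delta+2n/\sqrt T\big).$$
It remains to take $\delta$ small and $T$ large.

**Claim iv).** Choose $\xi$ whose ratio in (2) is at most $\alpha+\varepsilon/4$, and give all resources value one. For each $z\in[Z+n]$ and each resource $r$, draw an independent copy $\xi^{z,r}$ of $\xi$. Set $\mathbf a_i^z=\{r:\xi_i^{z,r}=1\}$. By Hoeffding's tail inequality and a union bound over at most $(Z+n)^n$ tuples, there are $Z=2^{\Omega(m)}$, $\Lambda>0$ and an outcome such that:

- $W(\mathbf a_1^z,\dots,\mathbf a_n^z)\ge\Lambda$ for all $z$;
- $W(\mathbf a_1^{z_1},\dots,\mathbf a_n^{z_n})\le(\alpha+\varepsilon/2)\Lambda$ for all pairwise distinct $z_1,\dots,z_n$.

Given sets $X_i\subseteq[Z]$, let $\mathcal A_i=\{\mathbf a_i^z:z\in X_i\cup\{Z+i\}\}$. If the sets are pairwise disjoint, no allocation exceeds $(\alpha+\varepsilon/2)\Lambda$. If they have a common element, the protocol exceeds this value with probability at least $\varepsilon/2$. So $O(1/\varepsilon)$ repetitions distinguish the two cases. For fixed $n$, this requires $\Omega(Z)$ bits [15]. ∎

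### Proof of Theorem 1

Let $s_j=\min\{j,n-j\}$, $u=w-\phi$ and $f=f^{\rm sm}$.

**Step 1.** We have $u(0)=u(n)=0$, and $u(j)=s_jD\phi(j)$ for $j\in[n-1]$. For these $j$,
$$u(j)/s_j+Du(j)=Dw(j)\ge0.$$
The left side would be negative at a negative minimum of $u$. Hence $u\ge0$, and $\phi$ is concave. Since $\phi(0)=0<\phi(n)$, it follows that $\phi>0$ on $[n]$. Therefore
$$\beta=\max_{j\in[n]}\frac{u(j)}{w(j)}$$
satisfies $0\le\beta<1$. With $\mu=1/(1-\beta)$, we have $w\le\mu\phi$.

**Step 2.** Take $(j,a,b)$ as in (1). Concavity gives $\phi(j-a+b)\le\phi(j)-(a-b)f(j)$ if $a\ge b$. It gives $\phi(j-a+b)\le\phi(j)+(b-a)f(j+1)$ if $a\le b$. In both cases,
$$\phi(j-a+b)+af(j)-bf(j+1)\le\phi(j)+\min\{a,b\}\,\big(f(j)-f(j+1)\big).\tag{5}$$
Since $\min\{a,b\}\le s_j$, the right side is at most $w(j)$. This follows from (4) for $j\in[n-1]$, and from $s_j=0$ for $j\in\{0,n\}$. Multiplying by $\mu$ and using $w\le\mu\phi$ shows that $(\mu f,\mu)$ satisfies (1). Thus ${\rm PoA}(f,w,n)\ge1/\mu$.

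**Step 3.** We may assume $\beta>0$, so that $u(k)=\beta w(k)$ for some $k\in[n-1]$. Let $M\ge n$ be such that $w$ is a concave welfare basis on $[0,M]$. Set $u=0$ and $\phi=w$ on $[n,M]$, and define
$$\tau(j)=\frac{j(M-j)}M,\qquad\gamma=\frac{2M}{2M-n}\ge1.$$
As a function of a real variable, $\gamma\tau$ is concave, non-negative at $0$ and $n$, and equal to $n/2$ at $n/2$. Hence $s_j\le\gamma\tau(j)$ for $j\le n$. We claim that
$$D\phi(j)\ge\frac{u(j)}{\gamma\tau(j)},\qquad j\in[M-1].\tag{6}$$
For $j<n$ this follows from $D\phi(j)=u(j)/s_j$. For $j\ge n$ we have $u(j)=0$ and $Du(j)\le0$, so $D\phi(j)\ge Dw(j)\ge0$.

Let $X\sim{\rm Bin}(M,k/M)$. For $j\in[M-1]$ put
$$P(j)=\mathbb P(X=j),\qquad K(j)=\mathbb E(X-j)_+-(k-j)_+,\qquad\kappa(j)=\frac{K(j)}{\tau(j)}.$$
In the rest of this proof and in Lemma 1, sums over $j$ run over $[M-1]$. Every $h:[0,M]\to\mathbb R$ differs from $x\mapsto-\sum_jDh(j)(x-j)_+$ by an affine function. Since $\mathbb EX=k$,
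$$h(k)-\mathbb Eh(X)=\sum_jK(j)\,Dh(j).\tag{7}$$
Write $w=u+\phi$, apply (7) to $\phi$, and use (6). This gives the first line of
$$\begin{aligned}
w(k)-\mathbb Ew(X)&\ge u(k)-\sum_j\Big(P(j)-\frac{\kappa(j)}\gamma\Big)u(j)\\
&\ge\beta w(k)-\beta\sum_j\Big(P(j)-\frac{\kappa(j)}\gamma\Big)w(j)\\
&\ge\beta w(k)-\beta\Big(1-\frac1{2\gamma}\Big)\mathbb Ew(X).
\end{aligned}$$
The second line uses $u\le\beta w$ and Lemma 1 i) below. The third uses Lemma 1 ii) and $\sum_jP(j)w(j)\le\mathbb Ew(X)$. Rearranging,
$$\mu-1=\frac\beta{1-\beta}\le2\gamma\Big(\frac{w(k)}{\mathbb Ew(X)}-1\Big).$$

For claim i), take $M=n$. Then $\gamma=2$, and (3) gives $\mu\le4/\alpha(w,n)-3$.

For claim ii), concavity gives $\mathbb Ew(X)\ge\mathbb Ew({\rm Poi}(k))\ge\alpha(w)w(k)$ for every $M$ [5, Lemma 2.2]. As $M\to\infty$ we have $\gamma\to1$, so $\mu\le2/\alpha(w)-1$. ∎

**Lemma 1.** *Let $k\in[M-1]$, and let $P$ and $\kappa$ be as above.*

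*i) $\kappa(j)\le P(j)$ for all $j\in[M-1]$.*

*ii) $\sum_j(2\kappa(j)-P(j))\,h(j)\ge0$ for every non-negative concave $h$ on $[0,M]$.*

*Proof.* Let $p=k/M$ and $q=1-p$. We have $K(j)=\mathbb E(X-j)_+$ for $j\ge k$ and $K(j)=\mathbb E(j-X)_+$ for $j\le k$. So $P$ and $\kappa$ are invariant under $(j,k)\mapsto(M-j,M-k)$.

**Claim i).** For $j\ge k$, expanding the ratios of binomial probabilities gives
$$\frac{\kappa(j)}{P(j)}=\frac{Mp}{q\,j(j+1)}\sum_{i\ge1}i\prod_{t=1}^{i-1}\frac{(M-j-t)_+\,p}{(j+t+1)\,q}.$$
This is non-increasing in $j$. By symmetry, $\kappa/P$ is non-decreasing for $j\le k$. Summing the identity
$$(i-k)\,\mathbb P(X=i)=iq\,\mathbb P(X=i)-(i+1)q\,\mathbb P(X=i+1)$$
over $i\ge k$ gives $K(k)=kqP(k)=\tau(k)P(k)$. Thus $\kappa/P$ is unimodal, with maximum $1$ at $k$.

**Claim ii).** By unimodality, $J=\{j\in[M-1]:2\kappa(j)\ge P(j)\}$ is a non-empty interval $[j_1,j_2]$. Let $\ell$ be the affine function that agrees with $h$ at $j_1$ and $j_2+1$. Then $h\ge\ell$ on $J$, and $h\le\ell$ on $[0,M]\setminus J$. Replacing $h$ by $\ell$ therefore does not increase the sum.

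Since $\ell(0)\ge0$ and $\ell(M)\ge0$, the function $\ell$ is a non-negative combination of $j/M$ and $1-j/M$. By symmetry it suffices to treat $1-j/M$, for which the claim reads
$$\Sigma:=\sum_j\frac{K(j)}j\ge\frac{q-q^M}2.\tag{8}$$

Let $H_j$ be the $j$-th harmonic number, with $H_0=0$, and let $Y\sim{\rm Bin}(M-1,p)$. Applying $D$ to the sequence $jH_j$ gives $-1/j$. So by (7),
$$\Sigma=\mathbb E[XH_X]-kH_k=k\,(\mathbb EH_{Y+1}-H_k).$$
From $H_y=\int_0^1\frac{1-t^y}{1-t}\,dt$ we obtain $\mathbb EH_Y=\sum_{i=1}^{M-1}(1-q^i)/i$. Also $\mathbb E\frac1{Y+1}=(1-q^M)/k$ and $\sum_{i\ge1}q^i/i=\ln(M/k)$. Hence
$$\Sigma=k\Big(H_{M-1}-H_k-\ln\frac Mk\Big)+k\sum_{i\ge M}\frac{q^i}i+1-q^M.$$

The trapezoidal rule overestimates the integral of $1/x$, so
$$\ln\frac Mk\le H_{M-1}-H_k+\frac1{2k}+\frac1{2M}.$$
The first term of $\Sigma$ is therefore at least $-(1+p)/2$. The weights $pq^{i-M}$, $i\ge M$, form a distribution with mean $M+q/p$. By Jensen's inequality, the second term is at least $kq^M/(k+q)\ge q^M/2$. Adding the terms gives (8). ∎

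### Proof of Theorem 2

Write $w=w_n$. Concavity gives $g(x)\ge xg(1)$, so $A(g)$ and $B(g)$ are finite.

**Claim i).** Inequality (5) also holds with $w$ and $f^{\rm mc}$ in place of $\phi$ and $f$. Hence, as shown in [2], $f^{\rm mc}$ satisfies (1) with
$$\mu=1+\max_{j\in[n-1]}\frac{s_j\,Dw(j)}{w(j)}.$$
Uniformly in $j$, we have $n^2Dw(j)=|g''(j/n)|+o(1)$ and $s_j/(nw(j))\le1/g(1)$. So both sequences in the claim have upper limit at most $A(g)$.

For the lower bound, let $(f,\mu)$ satisfy (1) with $\mu=1/{\rm PoA}^\star(w,n)$. Fix $0<y<z<1$, and set
$$c=\min\{y,1-z\},\quad j_1=\lceil yn\rceil,\quad j_2=\lfloor zn\rfloor,\quad L=\lfloor cn\rfloor,\quad t=\lfloor\sqrt n\rfloor.$$
For large $n$, the triples $(j_1,0,t)$, $(j,L,L)$ with $j_1<j<j_2$, and $(j_2,t,0)$ are admissible in (1). They give
$$\begin{aligned}
(\mu-1)\frac{w(j_1)}t&\ge\frac{w(j_1+t)-w(j_1)}t-f(j_1+1),\\
(\mu-1)\frac{w(j)}L&\ge f(j)-f(j+1),\\
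(\mu-1)\frac{w(j_2)}t&\ge f(j_2)-\frac{w(j_2)-w(j_2-t)}t.
\end{aligned}$$
When all these inequalities are added, $f$ cancels, leaving
$$(\mu-1)\Big(\frac1c\int_y^zg+o(1)\Big)\ge\frac{g'(y)-g'(z)+o(1)}n.$$
Therefore $\liminf n(\mu-1)\ge c\int_y^z|g''|\big/\int_y^zg$. Shrinking the interval to an arbitrary interior point gives $\liminf n(\mu-1)\ge A(g)$. Since $1-{\rm PoA}^\star=(\mu-1)/\mu$ and $\mu\to1$, the claim follows.

**Claim ii).** We use Voronovskaya's classical expansion, with control of the relative error. For $0<x\le1$, let $Z={\rm Bin}(n,x)/n-x$. Then $\mathbb EZ^2=x(1-x)/n$ and $\mathbb EZ^4\le x(1-x)/n^2$. Since $g''$ is uniformly continuous, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ with
$$\big|g(x+Z)-g(x)-g'(x)Z-\tfrac12g''(x)Z^2\big|\le\varepsilon Z^2+C_\varepsilon Z^4.$$
Take expectations and divide by $g(x)\ge xg(1)$. Uniformly in $x$,
$$n\Big(1-\frac{\mathbb Eg(x+Z)}{g(x)}\Big)=\frac{x(1-x)\,|g''(x)|}{2g(x)}+o(1).$$
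Maximizing over $x=k/n$ and using (3) completes the proof. ∎

### Proof of Corollary 1

**Claim i).** For $g(x)=\sin(\pi x/2)$ we have $|g''|/g=\pi^2/4$. Hence $A(g)=\pi^2/8$ and $B(g)=\pi^2/32$.

**Claim ii).** Here $g(x)=1-e^{-x}$, so $A(g)=\sup_x\min\{x,1-x\}/(e^x-1)=1$. By [5, Proposition B.2], $\alpha(w_n)=(1-e^{-p})/p$. Since $np\to1$, we get $n(1-\alpha(w_n))\to1/2$. ∎

### Proof of Theorem 3

**Claim i).** Let $\alpha=\alpha(w,n)$, $\varepsilon=1-\alpha$ and $N=\lceil\log_2\log_2n\rceil+2$. We may assume $4N\varepsilon<1$, as the claim is otherwise trivial. Let $\hat w$ be the least concave majorant of $w$ on $[0,n]$, which is again a welfare basis. Fix $k\in[n]$. There is a random integer $S_0\in[0,n]$ with $\mathbb ES_0=k$ and $\mathbb Ew(S_0)=\hat w(k)$.

*Step 1.* Given $S_0$, let $\xi$ be uniform among the vectors with $S_0$ ones. Its marginals equal $k/n$, so (2) and $\hat w\ge w$ give $\mathbb E\hat w({\rm Bin}(n,k/n))\ge\alpha\hat w(k)$. As $k$ is arbitrary, (3) yields $\alpha(\hat w,n)\ge\alpha$. By Theorem 1, ${\rm PoA}^\star(\hat w,n)\ge1-4\varepsilon$.

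*Step 2.* Given the law of $S_t$, let $\xi_i$ be the indicator of $S_t\ge i$, and let $S_{t+1}=|\xi'|$. Then $\mathbb ES_{t+1}=k$ and $\mathbb Ew(S_{t+1})\ge\alpha\,\mathbb Ew(S_t)$. If $\tilde S_t$ is an independent copy of $S_t$, then
$$2\operatorname{Var}S_{t+1}=2\sum_i\mathbb P(S_t\ge i)\,\mathbb P(S_t<i)=\mathbb E|S_t-\tilde S_t|\le\sqrt{2\operatorname{Var}S_t}.$$
Since $2\operatorname{Var}S_0\le n^2$ and $2^N\ge4\log_2n$, we obtain $2\operatorname{Var}S_N\le\sqrt2$. By Chebyshev's inequality, $\mathbb P(S_N=k)\ge1/4$.

Let $\ell\ge w$ be affine with $\ell(k)=\hat w(k)$. Then
$$\tfrac14\big(\hat w(k)-w(k)\big)\le\mathbb E\big[\ell(S_N)-w(S_N)\big]\le(1-\alpha^N)\,\hat w(k)\le N\varepsilon\,\hat w(k).$$
Thus $(1-4N\varepsilon)\hat w\le w\le\hat w$.

*Step 3.* Use the mechanism that is optimal for $\hat w$. Its equilibria do not depend on the welfare basis, so
$${\rm PoA}^\star(w,n)\ge(1-4N\varepsilon)(1-4\varepsilon)\ge1-4(N+1)\varepsilon.$$

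**Claim ii).** Let $k=\lfloor n/2\rfloor$, and let $L_i=2^{2^i}$ for $i\in[T]$. Then $k\ge2L_T\ge8T$, $L_{i+1}=L_i^2\ge4L_i$ and $\sum_i1/L_i\le1/3$. Define
$$d_i(j)=\Big(1-\frac{|j-k|}{L_i}\Big)_+,\qquad d=\sum_{i=1}^Td_i,\qquad w(j)=j-\frac{\theta k}T\,d(j).$$
Since $0\le d_i(j)\le j/k$, we have $(1-\theta)j\le w(j)\le j$. So $w$ is a welfare basis. Since $d$ is $\frac13$-Lipschitz, $w$ is increasing when $\theta\le1/n$.

*Step 1: the price of anarchy.* Add the constraints (1) for the triples $(k,0,k)$ and $(k+1,k,0)$. The terms in $f$ cancel, and $d(1)=d(2k)=0$. Hence
$$\mu\,\big(w(k)+w(k+1)\big)\ge w(2k)+w(1)=2k+1.$$
Using $d(k)+d(k+1)\ge2T-\frac13$ and $k\ge8T$, we obtain
$$1-{\rm PoA}^\star(w,n)\ge\frac{\theta k}T\cdot\frac{2T-1/3}{2k+1}\ge\theta\Big(1-\frac1{6T}-\frac1{2k}\Big)\ge\theta\Big(1-\frac1{4T}\Big).$$

*Step 2: the correlation gap.* Let $\xi$ have marginals $p_1,\dots,p_n$, and take $\xi'$ independent of $\xi$. Put $S=|\xi|$, $S'=|\xi'|$, $y=\mathbb ES$ and $\sigma^2=\sum_hp_h(1-p_h)\le y$. We show that
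$$\Delta:=\mathbb Ed(S')-\mathbb Ed(S)\le\frac{20y}k.\tag{9}$$
This suffices, because $\mathbb Ew(S)-\mathbb Ew(S')=\theta k\Delta/T$ and $\mathbb Ew(S)\ge(1-\theta)y$.

If $\sigma=0$, then $\Delta=0$. If $y\le k/4$, then $d(S')>0$ forces $S'-y>k/4$. Chebyshev's inequality then gives $\Delta\le16Ty/k^2\le2y/k$.

Now let $y>k/4$ and $\sigma>0$. We use two estimates. First,
$$\mathbb E|S-S'|\le\sum_h\mathbb P(\xi_h\ne\xi_h')=2\sigma^2.$$
Second, the characteristic function of $S'$ has modulus at most $e^{-2\sigma^2\sin^2(t/2)}$. Fourier inversion then gives, for every $j$,
$$\mathbb P(S'=j)\le\frac1{2\pi}\int_{-\pi}^\pi e^{-2\sigma^2t^2/\pi^2}\,dt\le\frac1\sigma.$$
The function $d_i$ takes values between $0$ and $1$, is $(1/L_i)$-Lipschitz, and satisfies $\sum_jd_i(j)=L_i$. Therefore
$$\mathbb Ed_i(S')-\mathbb Ed_i(S)\le\min\Big\{1,\ \frac{2\sigma^2}{L_i},\ \frac{L_i}\sigma\Big\}.$$
Since $L_{i+1}\ge4L_i$, the indices with $L_i\le\sigma$ contribute at most $4/3$ in total, and those with $L_i\ge\sigma^2$ at most $8/3$. Since $L_{i+1}=L_i^2$, at most one index has $\sigma<L_i<\sigma^2$, and it contributes at most $1$. Hence $\Delta\le5\le20y/k$, which proves (9). ∎
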